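\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\bN}{\overline N}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\algrule}{\par\noindent\rule[0.5ex]{\columnwidth}{1pt}\par}

\title{Bundle size versus oracle complexity for\\ convex hybrid composite optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

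\begin{abstract}
We ask how many cuts a subgradient or bundle method must keep in order to solve convex problems that have both a smooth and a nonsmooth part. Let $A=Ld^2/\eps$ and $B=M^2d^2/\eps^2$, so that the optimal oracle complexity is of order $\sqrt A+B$. We prove that a method whose steps are built from at most $\bN$ stored oracle cuts needs $\Omega(\sqrt A+B+\sqrt{AB/\bN})$ oracle calls, however it chooses its stepsizes and its cuts. Without a composite term, a nested method attains this bound up to a factor $A^{o(1)}$ once $\bN\ge A^{o(1)}$. When $\sqrt A\le B\le A$, the bundle size that is necessary and sufficient for optimal complexity is $\eps L/M^2$, up to a constant factor.
\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this paper is the convex hybrid composite optimization problem
\begin{equation}\label{eq:prob}
\phi_*:=\min\{\phi(x):=f(x)+h(x):x\in\R^n\},
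\end{equation}
in which $h$ is handled through its proximal map and $f$ through a subgradient oracle $f'$ with $\|f'(x)-f'(y)\|\le 2M_f+L_f\|x-y\|$ on $\dom h$. Fix a tolerance $\eps>0$ and positive bounds $M$, $L$ and $d$ on $M_f$, $L_f$ and the initial distance to the solution set, and let
\begin{equation}\label{eq:AB}
A:=\frac{Ld^2}{\eps},\qquad B:=\frac{M^2d^2}{\eps^2}.
\end{equation}
In high dimension, the optimal number of oracle calls for finding an $\eps$-solution is of order $\sqrt A+B$ \cite{lan12,nesbook}.

Guigues, Liang and Monteiro \cite{GLM} proposed two parameter-free methods for \eqref{eq:prob}, a composite subgradient method (U-CS) and a proximal bundle method (U-PB). Both adapt to the strong convexity parameter $\mu_\phi$ of the sum $\phi$. U-PB ends every cycle after at most $\bN$ iterations and is then free to discard its bundle. It therefore never needs more than $\bN$ cuts, and it contains U-CS as the case $\bN=1$. Its complexity bound, of order $A+B$ up to logarithms, does not improve as $\bN$ grows.

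Our goal is to find the best complexity that any method can achieve with $\bN$ cuts. We count an aggregate cut or a momentum vector as all the oracle cuts that enter it, so the answer also measures what long-term aggregation is worth.

{\bf Related literature.} Two lines of work are close to this question.

{\it Bundle size:} Aggregation of cuts goes back to \cite{kiwiel}. The known worst-case bounds for proximal bundle methods are the same for two-cut and full-memory models \cite{DG,GLM,LM}. Methods that keep a bounded number of unaggregated cuts are analyzed in \cite{NF,ZS}. The papers \cite{LZ,ZS} show that more cuts help when $f$ is piecewise smooth, and \cite{LZ} also gives a universal accelerated bundle method that carries an aggregate. These results are upper bounds.

{\it Lower bounds for restricted methods:} For smooth problems, gradient descent with predetermined stepsizes attains the silver rate \cite{AP} and cannot do better \cite{JH,MC,YL}, whereas adaptive stepsizes can \cite{adaptive}. These lower bounds concern $\bN=1$ and choose the instance after the stepsizes. The effect of memory on exact subspace searches for smooth problems is studied in \cite{KDG}. Memory lower bounds such as \cite{MSSV} count bits as a function of the dimension, which is a different resource. We know of no earlier lower bound that depends on the number of stored cuts and holds for all stepsize and cut selection rules.

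{\bf Our contribution.} The answer is governed by
\begin{equation}\label{eq:Psi}
\Psi(\bN):=\sqrt A+B+\sqrt{AB/\bN}.
\end{equation}
\begin{itemize}
\item[(1)] Every method with $\bN$ cuts needs $\Omega(\Psi(\bN))$ oracle calls, even if it selects its stepsizes and cuts with full knowledge of the instance (Theorem~\ref{thm:lower}). The new third term also appears for strongly convex $\phi$.
\item[(2)] A parameter-free variant of U-PB with accelerated cycles has optimal complexity with $\lceil\eps L/M^2\rceil$ cuts when $\sqrt A\le B\le A$ (Theorem~\ref{thm:uac}). By (1), this number of cuts is necessary up to a constant.
\item[(3)] For $h=0$ and $\bN\ge A^{o(1)}$, a nested method needs only $A^{o(1)}\Psi(\bN)$ oracle calls (Theorem~\ref{thm:nested}).
\end{itemize}
The third term of \eqref{eq:Psi} dominates until $\bN$ is of order $\min\{B,A/B\}$. Thus polynomially many cuts are needed only when both parts of the hybrid condition matter. In the extreme case $A=B^2$, an optimal method must at some moment hold a constant fraction of all the cuts it ever computes.

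{\bf Organization of the paper.} Section~\ref{sec:main} defines the class of methods and states the results. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:upper} proves the two upper bounds. Section~\ref{sec:concl} lists what remains open. Appendix~\ref{sec:app} contains a standard inequality used in both upper bounds.

\subsection{Basic definitions and notation}

We write $\|\cdot\|$ for the Euclidean norm, $e_l$ for the coordinate vectors, and $\log$ for the natural logarithm. Inequalities between vectors are componentwise. The \emph{cut} at $u$ is $\ell_f(\cdot;u):=f(u)+\inner{f'(u)}{\cdot-u}$. For a convex function $\psi$, let $\mu_\psi$ be the largest $\mu$ for which $\psi-\mu\|\cdot\|^2/2$ is convex. An \emph{$\eps$-solution} is a point $x$ with $\phi(x)\le\phi_*+\eps$. The Moreau envelope
\[
f_\lam(x):=\min_u\left\{f(u)+\frac{1}{2\lam}\|u-x\|^2\right\}
\]
is convex, has a $\lam^{-1}$-Lipschitz gradient, and has the same minimizers as $f$. All constants hidden in $\cO(\cdot)$ and $\Omega(\cdot)$ are absolute.

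\section{Subgradient and bundle methods with a limited number of cuts}\label{sec:main}

We work under the assumptions of \cite{GLM}:
\begin{itemize}
\item[(A1)] $f$ and $h$ are proper closed convex functions, $\dom h\subset\dom f$, and $f'(x)\in\partial f(x)$ for $x\in\dom h$;
\item[(A2)] $\|f'(x)-f'(y)\|\le 2M_f+L_f\|x-y\|$ for $x,y\in\dom h$;
\item[(A3)] problem \eqref{eq:prob} has a solution.
\end{itemize}
Let $\hat x_0\in\dom h$ be the initial point, $x_*$ the solution closest to it, and $d_0:=\|\hat x_0-x_*\|$. Integrating (A2) along a segment gives
\begin{equation}\label{eq:est}
f(x)-\ell_f(x;u)\le 2M_f\|x-u\|+\frac{L_f}{2}\|x-u\|^2\qquad\forall x,u\in\dom h.
\end{equation}
Let $\cP$ be the class of all instances, in any dimension, with $M_f\le M$, $L_f\le L$ and $d_0\le d$. Let $\cP_0$ be its subclass with $h=0$.

Given a center $c\in\dom h$ and finitely many query points $u_i$, $i\in I$, let $S(c,I)$ be the convex hull of the points
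\begin{equation}\label{eq:xalpha}
x(\alpha):=\argmin_x\Big\{\sum_{i\in I}\alpha_i\,[\ell_f(x;u_i)+h(x)]+\frac12\|x-c\|^2\Big\},\qquad\alpha\in\R_+^I,
\end{equation}
where $x(0):=c$. If $h=0$, then $S(c,I)=\{c-\sum_{i\in I}\alpha_if'(u_i):\alpha\ge0\}$.

\begin{definition}\label{def:run}
A \emph{run of length $T$ and memory $\bN$} starts from $u_1=\hat x_0$ and $I_0=\emptyset$, and satisfies, for $j=1,\dots,T$,
\begin{equation}\label{eq:run}
I_j\subset I_{j-1}\cup\{j\},\qquad |I_j|\le\bN,\qquad \hat x_j\in S(\hat x_{j-1},I_j),\qquad u_{j+1}\in S(\hat x_j,I_j).
\end{equation}
The run \emph{reaches} every convex combination of $\hat x_0,\dots,\hat x_T$. A method \emph{has memory $\bN$} if any point it returns after $T$ oracle calls is reached by a run of memory $\bN$ and length at most $T$.
\end{definition}

Three comments explain the scope of this definition. First, suppose that a model $m_f$ is a finite maximum of convex combinations of the cuts indexed by $I$. By the optimality conditions, the minimizer of $m_f+h+\|\cdot-c\|^2/(2\lam)$ has the form \eqref{eq:xalpha}. A null step is the choice $\hat x_j=\hat x_{j-1}$, and any trial point can be returned by making it the last center. Hence U-CS has memory $1$, and U-PB has memory $\bN$ under both bundle schemes of \cite{GLM} if each cycle starts from the cut at its center. Second, cuts may also be kept across serious steps, for any length of time. Third, nothing is assumed about how the choices in \eqref{eq:run} are made, and rejected line search trials need not be included in the run.

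\subsection{A lower complexity bound}

\begin{theorem}\label{thm:lower}
Assume that $A\ge2$ and $B\ge300\bN$, and let $\mu\in[0,\eps/d^2]$. There is an instance in $\cP$ with $\mu_\phi\ge\mu$, and with $h=0$ if $\mu=0$, on which every run that reaches an $\eps$-solution has length $T\ge\lfloor B/18\rfloor$. If the run has memory $\bN$, then also
\begin{equation}\label{eq:lower}
T>\frac{1}{1000}\sqrt{\frac{AB}{\bN}}.
\end{equation}
\end{theorem}

We note two consequences. First, no stepsize rule makes the composite subgradient method optimal on $\cP$. For $A=B^2$ it needs $\Omega(B^{3/2})$ iterations, while the optimal complexity is $\cO(B)$. Second, let $\mu>0$ satisfy $L\ge2\mu$ and $M^2/(\mu\eps)\ge300\bN$. Taking $d^2=\eps/\mu$ gives the lower bound
\[
\Omega\left(\sqrt{\frac1{\bN}\cdot\frac{L}{\mu}\cdot\frac{M^2}{\mu\eps}}\right)
\]
for instances with $\mu_\phi\ge\mu$. The hard instance has $\mu_f=\mu_h=0$, so only the sum is strongly convex, which is the situation emphasized in \cite{GLM}.

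\subsection{A universal method with accelerated cycles}

The next method keeps the outer structure of U-PB and fills each cycle with $\bN$ steps of the method of similar triangles \cite{GN}. Its test \eqref{eq:test} is that of the framework FSCO of \cite{GLM} with $\chi=1/2$. The ingredients are thus known, and we include the method because it shows that the threshold implied by \eqref{eq:lower} is exact.

\algrule
U-AC$(\hat x_0,\lam_0,\eps,\bN)$
\algrule
\begin{itemize}
\item[0.] Set $c=\hat x_0$ and $\lam=\lam_0$.
\item[1.] Set $x_0=y_0=c$, $\psi_0=\|\cdot-c\|^2/2$ and $\omega=h+\|\cdot-c\|^2/(4\lam)$. For $j=1,\dots,\bN$, let $\tau_j=2/(j+1)$ and $\alpha_j=4\lam j/[\bN(\bN+1)]$, and compute
\begin{align*}
u_j&=(1-\tau_j)y_{j-1}+\tau_jx_{j-1}, & \psi_j&=\psi_{j-1}+\alpha_j[\ell_f(\cdot;u_j)+\omega],\\
x_j&=\argmin\psi_j, & y_j&=(1-\tau_j)y_{j-1}+\tau_jx_j.
\end{align*}
Set $(x,y)=(x_{\bN},y_{\bN})$. If $y$ is an $\eps$-solution, {\bf stop}.
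\item[2.] {\bf If}
\begin{equation}\label{eq:test}
\phi(y)+\frac{1}{4\lam}\|y-c\|^2-\frac{\psi_{\bN}(x)}{2\lam}\le\frac\eps4,
\end{equation}
{\bf then} set $c=x$ (serious cycle); {\bf else} set $\lam=\lam/2$ (reset cycle). Go to step 1.
\end{itemize}
\algrule

The points $x_j$, $y_j$ and $u_{j+1}$ lie in $S(c,\{1,\dots,j\})$, so U-AC has memory $\bN$. The value $\phi_*$ enters only the stopping test. If it is unknown, one keeps the best $y$ found so far.

\begin{theorem}\label{thm:uac}
Assume (A1)--(A3) and let $U:=32L_f/\bN+128M_f^2/\eps+\bN/\lam_0$. Then U-AC stops after at most
\begin{equation}\label{eq:uac}
2\min\left\{\Big(\bN+\frac{U}{\mu_\phi}\Big)\log\Big(1+\frac{\mu_\phi d_0^2}{\eps}\Big),\ \frac{Ud_0^2}{\eps}\right\}+\bN\Big(1+\log_2\frac{\lam_0U}{\bN}\Big)
\end{equation}
subgradient evaluations. The first term of the minimum is omitted if $\mu_\phi=0$.
\end{theorem}

Compared with the bound for U-PB in \cite{GLM}, the constant $L_f$ is divided by $\bN$, and $\dom h$ need not be bounded. On $\cP$, the choice $\bN/\lam_0=L/\bN+M^2/\eps$ turns \eqref{eq:uac} into
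\begin{equation}\label{eq:uac2}
\cO(A/\bN+B+\bN).
\end{equation}

\subsection{A nested method that attains the lower bound}

For $\bN\ll A/B$, there is a polynomial gap between \eqref{eq:uac2} and \eqref{eq:lower}. We close it with a method, described in Subsection~\ref{subsec:nested}, that keeps a small number of cuts on each of several time scales.

\begin{theorem}\label{thm:nested}
There is an absolute constant $C_0$ with the following property. Let $A\ge300$, $1\le B\le A$ and
\[
E:=\exp\big(C_0\sqrt{\log A\,\log\log A}\big).
\]
For every $\bN\ge E$, there is a deterministic method with memory $\bN$ which, given $(M,L,d,\eps)$, finds an $\eps$-solution of every instance in $\cP_0$ within $E\,\Psi(\bN)$ oracle calls.
\end{theorem}

The restriction $B\le A$ is harmless, since otherwise \eqref{eq:uac2} is optimal with $\bN=1$. Let $T(\bN)$ be the least number of oracle calls with which a method of memory $\bN$ solves every instance in $\cP$. Define $T_0(\bN)\le T(\bN)$ in the same way for $\cP_0$.

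\begin{corollary}\label{cor:main}
Assume that $300\le B\le A$. Then:
\begin{itemize}
\item[a)] $T_0(\bN)=\Omega(\Psi(\bN))$ for every $\bN$, and $T_0(\bN)\le E\,\Psi(\bN)$ for $\bN\ge E$;
\item[b)] if $B\ge\sqrt A$, then $T(\bN)=\cO(B)$ for $\bN\ge\eps L/M^2$, whereas $T_0(\bN)\le CB$ with $C\ge1$ implies $\bN\ge(1000C)^{-2}\,\eps L/M^2$.
\end{itemize}
\end{corollary}

\begin{proof}
a) When $h=0$, a run stays in $\hat x_0$ plus the span of the computed subgradients. Hence the classical bound $\Omega(\sqrt A)$ for smooth quadratics \cite[Theorem 2.1.7]{nesbook} applies. The first claim of Theorem~\ref{thm:lower}, for the instance built with $\bN=1$, gives $\Omega(B)$ for any memory. The third term of $\Psi$ is $\cO(\sqrt A)$ if $B<300\bN$, and is covered by \eqref{eq:lower} otherwise. The upper bound is Theorem~\ref{thm:nested}.

b) Note that $\eps L/M^2=A/B\le B$. The upper bound is \eqref{eq:uac2} with cycle length $\lceil A/B\rceil$. Conversely, either $\bN>B/300\ge A/(300B)$, or \eqref{eq:lower} applies and gives the claim.
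\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

The instance is the direct sum of two classical hard functions \cite{nesbook}, a maximum of coordinates and a tridiagonal quadratic. They interact only because a cut carries the same multiplier in both blocks. The first block forces weight $\eps/M^2$ onto each of many different subgradients. With a small memory, most of these subgradients must be computed after the center has absorbed the earlier weights. In the second block the weights then compound, which makes the iterates exponentially large unless the run is long.

Let
\[
b:=\frac{B}{\bN},\qquad K:=\Big\lfloor\frac{B}{18}\Big\rfloor,\qquad m:=\max\Big\{1,\Big\lfloor\frac{\sqrt{Ab}}{1000}\Big\rfloor\Big\},\qquad \nu:=\frac{\eps}{d^2}=\frac LA.
\]
Write $x=(\xi,\zeta)\in\R^K\times\R^{2m+1}$ and define
\[
f(x):=r(\xi)+\frac12\inner{Q\zeta}{\zeta},\qquad h(x):=\frac\mu2\|\xi\|^2,
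\]
where $Q$ is symmetric and
\[
r(\xi):=\max\{M\xi_1,\dots,M\xi_K,-3\eps\},\qquad
\inner{Q\zeta}{\zeta}:=\nu\|\zeta\|^2+\frac L8\sum_{l=1}^{2m}(\zeta_{l+1}-\zeta_l)^2.
\]
The oracle is $f'(x)=(r'(\xi),Q\zeta)$, where $r'(\xi)\in\{Me_1,\dots,Me_K,0\}$ is the gradient of the first active piece. The initial point has $\xi=0$. The first $m$ coordinates of its $\zeta$-block equal $d/\sqrt{2m}$, and the others vanish.

\begin{lemma}\label{lem:inst}
The instance belongs to $\cP$ and has $\mu_\phi\ge\mu$. Every $\eps$-solution $(\xi,\zeta)$ satisfies
\begin{equation}\label{eq:sol}
\xi_l\le-\eps/M\quad(l=1,\dots,K),\qquad \|\zeta\|\le\sqrt2\,d.
\end{equation}
\end{lemma}

\begin{proof}
Since $A\ge2$, the eigenvalues of $Q$ lie in $[\nu,\nu+L/2]\subset[\mu,L]$. This gives (A2) and $\mu_\phi\ge\mu$. The quadratic block has minimum $0$ at $\zeta=0$.

The function $r(\xi)+\mu\|\xi\|^2/2$ is convex and invariant under permutations, so it suffices to minimize it over $\xi=-t(1,\dots,1)$. There it equals $-\min\{Mt,3\eps\}+\mu Kt^2/2$, which has a minimizer in $[0,3\eps/M]$. Since $9K\eps^2/M^2\le d^2/2$, we get $d_0\le d$, and the minimum of this block is at most $-3\eps+\mu d^2/4\le-2\eps$. An $\eps$-solution is $\eps$-optimal in each block. Hence $r(\xi)\le-\eps$ and $\nu\|\zeta\|^2/2\le\eps$, which give \eqref{eq:sol}.
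\end{proof}

Suppose that $\xi(c)\le0$. Then every $x\in S(c,I)$ satisfies, for some $\alpha\in\R_+^I$,
\begin{equation}\label{eq:form}
\xi(c)-\sum_{i\in I}\alpha_i\,r'(\xi(u_i))\le\xi(x)\le0,\qquad \zeta(x)=\zeta(c)-\sum_{i\in I}\alpha_i\,Q\zeta(u_i).
\end{equation}
Indeed, the $\xi$-block of $x(\alpha)$ is the nonpositive vector on the left divided by $1+\mu\sum_i\alpha_i$, and \eqref{eq:form} is preserved by convex combinations of pairs $(x,\alpha)$.

Now fix a run of length $T$ that reaches an $\eps$-solution $\bar x$. By induction, $\xi(\hat x_j)\le0$ for all $j$. Let $\alpha_{ji}$, $i\in I_j$, be coefficients for which \eqref{eq:form} holds with $(c,x)=(\hat x_{j-1},\hat x_j)$. As $\bar x$ is a convex combination of the centers,
\begin{equation}\label{eq:xbar}
\bar x=\hat x_0+\sum_{j=1}^T t_j(\hat x_j-\hat x_{j-1})\qquad\text{for some }t_1,\dots,t_T\in[0,1].
\end{equation}
We measure the progress in the first block by
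\[
p_l(k):=\frac{M^2}{\eps}\sum_{j=1}^k t_j\sum_{i\in I_j:\ r'(\xi(u_i))=Me_l}\alpha_{ji},\qquad V_k:=\sum_{l=1}^K\min\{1,p_l(k)\}.
\]
Relations \eqref{eq:sol}--\eqref{eq:xbar} give $p_l(T)\ge1$ for every $l$. Thus each $Me_l$ is returned by some query, and $T\ge K$. This is the first claim of the theorem.

For the second claim, assume that the run has memory $\bN$ and, for contradiction, that $T\le\sqrt{Ab}/1000$. Since $T\ge1$, we have $T\le m\le\sqrt{Ab}/1000$. Step $k$ changes at most $\bN$ of the numbers $p_l$, so
\begin{equation}\label{eq:V}
V_0=0,\qquad V_T=K,\qquad 0\le V_k-V_{k-1}\le\bN.
\end{equation}
We observe the second block through the linear functional
\[
W(x):=\inner{w}{\zeta(x)},\qquad w_l:=\cosh\big((l-\tfrac12)\theta\big),\qquad \theta:=3\sqrt{b/A}.
\]
Part b) of the next lemma is a matrix form of the classical Bernstein--Walsh bound on the growth of a polynomial outside an interval.

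\begin{lemma}\label{lem:W}
The following statements hold:
\begin{itemize}
\item[a)] there is $a\ge M^2/(\bN\eps)$ such that, for $j=1,\dots,T$,
\[
W(\hat x_j)-W(\hat x_{j-1})=a\sum_{i\in I_j}\alpha_{ji}W(u_i),\qquad W(u_j)\ge W(\hat x_{j-1})>0;
\]
\item[b)] $W(\bar x)\le 2^{3/2}e^{2m\theta}\,W(\hat x_0)$.
\end{itemize}
\end{lemma}

\begin{proof}
a) Since $Q$ is tridiagonal, \eqref{eq:form} implies that $\zeta(\hat x_j)$ and $\zeta(u_{j+1})$ are supported on the first $m+j\le2m$ coordinates. The formula for $w_l$ gives $w_0=w_1$ and $w_{l-1}+w_{l+1}=2w_l\cosh\theta$. Therefore $(Qw)_l=-aw_l$ for $1\le l\le2m$, where
\[
a:=\frac L4(\cosh\theta-1)-\nu\ \ge\ \frac{L\theta^2}{8}-\nu=\Big(\frac{9b}{8}-1\Big)\nu\ \ge\ b\nu=\frac{M^2}{\bN\eps}.
\]
It follows that $\inner{w}{Q\zeta(u_i)}=-aW(u_i)$. Hence \eqref{eq:form} gives $W(x)=W(c)+a\sum_i\alpha_iW(u_i)$, both for $(c,x)=(\hat x_{j-1},\hat x_j)$ and for $(c,x)=(\hat x_j,u_{j+1})$. Since $W(u_1)=W(\hat x_0)>0$, the statement follows by induction.

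b) We have $W(\hat x_0)\ge d\sqrt{m/2}$. The vector $\zeta(\bar x)$ is supported on the first $2m$ coordinates, where $w_l\le e^{2m\theta}$. By \eqref{eq:sol}, $W(\bar x)\le\sqrt{2m}\,e^{2m\theta}\sqrt2\,d$.
\end{proof}

Define $W_k:=W(\hat x_0)+\sum_{j=1}^kt_j[W(\hat x_j)-W(\hat x_{j-1})]$. By Lemma~\ref{lem:W}(a), both $W(\hat x_k)$ and $W_k$ are nondecreasing in $k$, and $W_k\le W(\hat x_k)$. Moreover, $W_T=W(\bar x)$. The next lemma links the two blocks.

\begin{lemma}\label{lem:double}
If $0\le k<k'\le T$ and $V_{k'}-V_k\ge2\bN$, then $W_{k'}\ge2W_k$.
\end{lemma}

\begin{proof}
By \eqref{eq:run}, an index $i\le k$ that is used after step $k$ belongs to $I_k$. The cuts in $I_k$ involve at most $\bN$ coordinates $l$, and these coordinates contribute at most $\bN$ to $V_{k'}-V_k$. The rest of the increase comes from indices $i>k$, so
\[
\sum_{j=k+1}^{k'}t_j\sum_{i\in I_j,\ i>k}\alpha_{ji}\ \ge\ \frac{\bN\eps}{M^2}\ \ge\ \frac1a.
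\]
For $i>k$ we have $W(u_i)\ge W(\hat x_{i-1})\ge W(\hat x_k)\ge W_k$, and all other $W(u_i)$ are positive. Lemma~\ref{lem:W}(a) now gives $W_{k'}-W_k\ge W_k$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:lower}.}
Starting from step $0$, cut the run each time $V$ has increased by at least $2\bN$ since the previous cutting point. By \eqref{eq:V}, each piece increases $V$ by less than $3\bN$. Hence there are at least $\lfloor K/(3\bN)\rfloor=\lfloor b/54\rfloor$ complete pieces. Lemmas~\ref{lem:double} and~\ref{lem:W}(b) give $2^{b/54-1}\le2^{3/2}e^{2m\theta}$, that is,
\[
\Big(\frac{b}{54}-\frac52\Big)\log2\ \le\ 2m\theta\ \le\ 0.006\,b.
\]
For $b\ge300$, the left-hand side exceeds $0.007\,b$. This contradiction proves \eqref{eq:lower}. \qed

\section{Proofs of Theorems \ref{thm:uac} and \ref{thm:nested}}\label{sec:upper}

\subsection{Proof of Theorem \ref{thm:uac}}

We first show that a cycle with a small stepsize is never reset.

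\begin{lemma}\label{lem:pass}
If $16L_f\lam\le\bN^2$ and $64M_f^2\lam\le\bN\eps$, then \eqref{eq:test} holds.
\end{lemma}

\begin{proof}
Let $\Theta_j:=\alpha_1+\dots+\alpha_j$ and $\Delta_j:=\|x_j-x_{j-1}\|$. Then $\tau_j=\alpha_j/\Theta_j$, $\Theta_{\bN}=2\lam$, $\|y_j-u_j\|=\tau_j\Delta_j$ and $L_f\alpha_j\tau_j\le8L_f\lam/\bN^2\le1/2$. The quantity $\Theta_j(f+\omega)(y_j)-\min\psi_j$ vanishes for $j=0$. By Lemma~\ref{lem:step} with $\sigma=1$, and by \eqref{eq:est}, step $j$ increases it by at most
\[
2M_f\alpha_j\Delta_j+\frac{L_f\alpha_j\tau_j}{2}\Delta_j^2-\frac12\Delta_j^2\ \le\ 2M_f\alpha_j\Delta_j-\frac14\Delta_j^2\ \le\ 4M_f^2\alpha_j^2.
\]
Sum over $j$, use $\sum_j\alpha_j^2\le2\lam\alpha_{\bN}$, and divide by $2\lam$. The left-hand side of \eqref{eq:test} is then at most $4M_f^2\alpha_{\bN}\le16M_f^2\lam/\bN\le\eps/4$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:uac}.}
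By Lemma~\ref{lem:pass} and the halving rule, every stepsize is at least $\underline\lam:=\bN/U$. Thus there are at most $\log_2(\lam_0U/\bN)$ reset cycles.

Consider a serious cycle and write $\mu=\mu_\phi$. The function $\psi_{\bN}/(2\lam)$ is $\lam^{-1}$-strongly convex, is minimized at $x$, and lies below $\phi+\|\cdot-c\|^2/(2\lam)$. Hence \eqref{eq:test} gives
\[
\phi(y)-\phi_*+\frac1{4\lam}\|y-c\|^2\le\frac{\|c-x_*\|^2-\|x-x_*\|^2}{2\lam}+\frac\eps4.
\]
The method did not stop, so $\phi(y)-\phi_*$ is at least the average of $\eps$ and $\mu\|y-x_*\|^2/2$. Also, $\lam\mu\|y-x_*\|^2+\|y-c\|^2\ge\frac{\lam\mu}{1+\lam\mu}\|c-x_*\|^2$. Using $\lam\ge\underline\lam$, we obtain
\begin{equation}\label{eq:contr}
\|x-x_*\|^2\le(1-\sigma)\|c-x_*\|^2-\frac{\underline\lam\eps}{2},\qquad \sigma:=\frac{\underline\lam\mu}{2(1+\underline\lam\mu)}.
\end{equation}
So the number $k$ of serious cycles is at most $2d_0^2/(\underline\lam\eps)$. If $\mu>0$, let $\delta:=\underline\lam\eps/(2\sigma)\ge\eps/\mu$. By \eqref{eq:contr}, each serious cycle multiplies $\|c-x_*\|^2+\delta$ by at most $1-\sigma$, and hence $k\le\sigma^{-1}\log(1+\mu d_0^2/\eps)$. Adding the reset cycles and the final cycle, and multiplying by $\bN$, gives \eqref{eq:uac}. \qed

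\subsection{Proof of Theorem \ref{thm:nested}}\label{subsec:nested}

Throughout this subsection, the instance belongs to $\cP_0$. We solve a prox subproblem with stepsize $q^2\lam$ by an accelerated loop over subproblems with stepsize $\lam$, and we repeat this on several levels. Returning the aggregate cut of the loop would multiply the memory by at least $q$ per level. We instead add a few gradient steps, until a \emph{single} answer from the lower level certifies the larger subproblem. All other cuts can then be deleted.

Three known ideas are used. They are acceleration of inexact proximal steps \cite{guler,LMH}, the view of such steps as an inexact oracle for the Moreau envelope \cite{DGN}, and gradient steps after accelerated ones to obtain a small gradient \cite{nes12}.

For a point $y$ and an affine function $\Gamma\le f$ with gradient $s$, define the gap
\begin{equation}\label{eq:gap}
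\begin{split}
G_\lam(c;y,\Gamma)&:=f(y)+\frac{\|y-c\|^2}{2\lam}-\min_x\Big\{\Gamma(x)+\frac{\|x-c\|^2}{2\lam}\Big\}\\
&\phantom{:}=f(y)-\Gamma(y)+\frac{\|y-c+\lam s\|^2}{2\lam}.
\end{split}
\end{equation}
We call $(y,\Gamma)$ an \emph{$\eta$-pair for $(c,\lam)$} if $G_\lam(c;y,\Gamma)\le\lam\eta^2/2$.

\begin{lemma}\label{lem:pair}
Let $(y,\Gamma)$ be an $\eta$-pair for $(v,\lam)$. Let $s=\nabla\Gamma$ and $\ell:=\Gamma-\lam\|s\|^2/2$. Then:
\begin{itemize}
\item[a)] $\ell\le f_\lam\le\ell+\|\cdot-v\|^2/\lam+\lam\eta^2$ and $\|s-\nabla f_\lam(v)\|\le\eta$;
\item[b)] if $\Lambda>0$, $\eta'\ge\eta$ and $\|s+(v-c)/\Lambda\|\le\eta'$, then $(y,\Gamma)$ is an $\eta'$-pair for $(c,\lam+\Lambda)$.
\end{itemize}
\end{lemma}

\begin{proof}
a) The function $\ell$ is the Moreau envelope of $\Gamma$. Hence $0\le f_\lam(x)-\ell(x)\le G_\lam(x;y,\Gamma)$ for every $x$. By the second line of \eqref{eq:gap}, $G_\lam(x;y,\Gamma)\le2G_\lam(v;y,\Gamma)+\|x-v\|^2/\lam$. This proves the first claim. The function $f_\lam-\ell$ is nonnegative with a $\lam^{-1}$-Lipschitz gradient, so $\|\nabla f_\lam(v)-s\|^2\le2(f_\lam-\ell)(v)/\lam\le\eta^2$.

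b) Write $y-c+(\lam+\Lambda)s=(y-v+\lam s)+(v-c+\Lambda s)$. By \eqref{eq:gap} and the Cauchy--Schwarz inequality,
\[
G_{\lam+\Lambda}(c;y,\Gamma)\le G_\lam(v;y,\Gamma)+\frac{\|v-c+\Lambda s\|^2}{2\Lambda}\le\frac{(\lam+\Lambda)(\eta')^2}{2}.\qedhere
\]
\end{proof}

Every level uses the following loop. It is applied to a convex function $F:\R^n\to\R$ for which a query at $u$ yields an affine function $\ell_u$.

\algrule
LOOP$(c,\Lambda,\tau)$
\algrule
\noindent Set $u_0=y_0=c$, $\Gamma_0=\ell_c$ and $x_0=c-\Lambda\nabla\Gamma_0$. For $j=1,2,\dots$, compute
\begin{align*}
u_j&=(1-\tau)y_{j-1}+\tau x_{j-1}, & \Gamma_j&=(1-\tau)\Gamma_{j-1}+\tau\ell_{u_j},\\
x_j&=c-\Lambda\nabla\Gamma_j, & y_j&=(1-\tau)y_{j-1}+\tau x_j.
\end{align*}
\algrule

\begin{lemma}\label{lem:loop}
Let $\omega:=\|\cdot-c\|^2/(2\Lambda)$, $\Phi:=F+\omega$, $p:=\argmin\Phi$ and $g_j:=\Phi(y_j)-\min(\Gamma_j+\omega)$. Assume that $0<\tau\le1/2$, $H\Lambda\tau^2\le1/2$, and
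\begin{equation}\label{eq:oracle}
\ell_u\le F\le\ell_u+\frac H2\|\cdot-u\|^2+\delta\qquad\text{for }u=u_0,\dots,u_j.
\end{equation}
Then
\begin{equation}\label{eq:loop}
\Phi(y_j)-\Phi(p)\le g_j\le(1-\tau)^j\,\frac\Lambda2\|\nabla\ell_c\|^2+\frac\delta\tau,\qquad \|u_{j+1}-p\|^2\le2\Lambda g_j.
\end{equation}
\end{lemma}

\begin{proof}
We have $g_0\le\delta+\Lambda\|\nabla\ell_c\|^2/2$. For $1\le i\le j$, apply Lemma~\ref{lem:step} with $\psi=(1-\tau)(\Gamma_{i-1}+\omega)$, $\Theta=1-\tau$, $\alpha=\tau$ and $\sigma=(1-\tau)/\Lambda$. Since $y_i-u_i=\tau(x_i-x_{i-1})$, it gives
\[
g_i\le(1-\tau)g_{i-1}+\delta+\frac12\Big(H\tau^2-\frac{1-\tau}{\Lambda}\Big)\|x_i-x_{i-1}\|^2\le(1-\tau)g_{i-1}+\delta.
\]
This proves the upper bound on $g_j$. Next, $\Gamma_j\le F$ and strong convexity give
\[
\min(\Gamma_j+\omega)+\frac{\|x_j-p\|^2}{2\Lambda}\le\Phi(p)\le\Phi(y_j)-\frac{\|y_j-p\|^2}{2\Lambda}.
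\]
The remaining claims follow, as $u_{j+1}$ is a convex combination of $x_j$ and $y_j$.
\end{proof}

The nested method depends on integers $N\ge2$, $q\ge2$ and $J\ge0$. Let
\[
P:=\lceil7\log A\rceil,\qquad \lam_k:=\frac{q^{2k}N^2}{4L},\qquad \eta_k:=\frac{5\cdot3^kM}{\sqrt N},\qquad D_k:=(3q^2)^{J-k}d,
\]
and assume that
\begin{equation}\label{eq:top}
\lam_J\le d^2/\eps,\qquad \lam_J\eta_J^2\le\eps.
\end{equation}
The first inequality says that $q^{2J}N^2\le4A$. Hence $N\le2\sqrt A$ and $3^J\le q^{2J}\le A$. Since $M/L=d\sqrt B/A$, we have for $0\le k\le J$
\begin{equation}\label{eq:sizes}
\frac dA\le\frac ML\le\lam_k\eta_k\le d\le D_k\le A^2d.
\end{equation}

\algrule
PAIR$_k(c)$
\algrule
\begin{itemize}
\item[0.] If $k=0$, perform $j=PN$ steps of LOOP$(c,\lam_0,1/N)$ with $\ell_u=\ell_f(\cdot;u)$, and {\bf return} $(y_j,\Gamma_j)$. Otherwise, set $\lam=\lam_{k-1}$, $\eta=\eta_{k-1}$ and $\Lambda=(q^2-1)\lam$.
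\item[1.] Perform $j=2qP$ steps of LOOP$(c,\Lambda,1/(2q))$, where $\ell_u=\Gamma-\lam\|\nabla\Gamma\|^2/2$ and $(y,\Gamma)=\mathrm{PAIR}_{k-1}(u)$. Set $v=y_j$.
\item[2.] Compute $(y,\Gamma)=\mathrm{PAIR}_{k-1}(v)$ and $\rho=\nabla\Gamma+(v-c)/\Lambda$. {\bf If} $\|\rho\|\le3\eta$, or this step has been performed $4q$ times, {\bf then return} $(y,\Gamma)$; {\bf else} set $v\leftarrow v-\lam\rho/2$ and repeat step 2.
\end{itemize}
\algrule

\begin{proposition}\label{prop:pair}
For $0\le k\le J$, the following statements hold:
\begin{itemize}
\item[a)] if $\|c-x_*\|\le D_k$, then $\mathrm{PAIR}_k(c)$ returns an $\eta_k$-pair for $(c,\lam_k)$;
\item[b)] the call uses at most $2PN(3qP)^k$ oracle calls, and the function it returns is a convex combination of at most $2PN$ cuts;
\item[c)] the call can be executed while storing at most $2PN(1+3qPk)$ cuts, in such a way that each query point and each point returned by level $0$ is, when computed, $c$ minus a nonnegative combination of the gradients of the stored cuts.
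\end{itemize}
\end{proposition}

\begin{proof}
a) We use induction on $k$. Let $k=0$. By \eqref{eq:est}, condition \eqref{eq:oracle} holds for $F=f$ with $H=2L$ and $\delta=2M^2/L$, and $H\lam_0/N^2=1/2$. Since $x_*$ minimizes $f$ over $\R^n$, \eqref{eq:est} implies $\|f'(x_*)\|\le2M$. Thus $\|f'(c)\|\le4M+LD_0\le2A^3M$ by \eqref{eq:sizes}. As $(1-1/N)^{PN}\le A^{-7}$ and $N\le A$, Lemma~\ref{lem:loop} gives
\[
G_{\lam_0}(c;y_j,\Gamma_j)=g_j\le\frac{2\lam_0M^2}{A}+\frac{8\lam_0M^2}{N}\le\frac{\lam_0\eta_0^2}{2}.
\]

Now let $k\ge1$, $D:=D_k$ and $F:=f_\lam$, and use the notation of Lemma~\ref{lem:loop}. Call a point \emph{admissible} if it lies within $D_{k-1}=3q^2D$ of $x_*$. By the induction hypothesis and Lemma~\ref{lem:pair}(a), condition \eqref{eq:oracle} holds at admissible points with $H=2/\lam$ and $\delta=\lam\eta^2$. Also, $H\Lambda\tau^2\le1/2$ for $\tau=1/(2q)$. Since $x_*$ minimizes $F$, we have $\|p-x_*\|\le D$. Therefore
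\begin{equation}\label{eq:adm}
\|u-p\|^2\le6q^4D^2\quad\Longrightarrow\quad u\text{ is admissible}.
\end{equation}

Consider step 1. The point $u_0=c$ is admissible, and
\[
\|\nabla\ell_c\|\le\|\nabla F(c)\|+\eta\le D/\lam+\eta\le2D/\lam
\]
by Lemma~\ref{lem:pair}(a) and \eqref{eq:sizes}. If $u_0,\dots,u_j$ are admissible, then \eqref{eq:loop} gives
\begin{equation}\label{eq:gj}
g_j\le(1-\tau)^j\,\frac{2q^2D^2}{\lam}+2q\lam\eta^2,\qquad 2\Lambda g_j\le4q^4D^2+4q^3D^2\le6q^4D^2.
\end{equation}
So $u_{j+1}$ is admissible, and \eqref{eq:gj} holds for every $j$. For $j=2qP$, we use $(1-\tau)^j\le A^{-7}$, $D\le A^3\lam\eta$ and $2q\le A$. It follows that step 2 starts with
\begin{equation}\label{eq:start}
\Phi(v)-\Phi(p)\le3q\lam\eta^2.
\end{equation}

Consider step 2. Any $v$ satisfying \eqref{eq:start} has $\|v-p\|^2\le6q\Lambda\lam\eta^2\le6q^3D^2$, so it is admissible by \eqref{eq:adm}. Hence $\|\rho-\nabla\Phi(v)\|\le\eta$ by Lemma~\ref{lem:pair}(a). If $\|\rho\|>3\eta$, then $\|\nabla\Phi(v)\|>2\eta$. Since $\nabla\Phi$ is $(2/\lam)$-Lipschitz, we then get
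\[
\Phi\Big(v-\frac\lam2\rho\Big)\le\Phi(v)-\frac\lam4\Big(\|\nabla\Phi(v)\|^2-\|\rho-\nabla\Phi(v)\|^2\Big)<\Phi(v)-\frac{3\lam\eta^2}{4}.
\]
Thus \eqref{eq:start} is preserved, and $\|\rho\|>3\eta$ occurs fewer than $4q$ times. The returned pair is therefore an $\eta$-pair for $(v,\lam)$ with $\|\rho\|\le3\eta=\eta_k$. Since $\lam+\Lambda=\lam_k$, Lemma~\ref{lem:pair}(b) completes the induction.

b) Level $0$ makes $PN+1\le2PN$ oracle calls. Level $k\ge1$ makes at most $2qP+1+4q\le3qP$ calls to level $k-1$ and returns one of their outputs unchanged.

c) The claim is clear for $k=0$. At level $k\ge1$, store the cuts that enter the outputs of the completed calls to level $k-1$, and delete the other cuts of those calls. By b), this takes at most $3qP\cdot2PN$ cuts. Let $\mathcal K$ be the convex cone generated by their gradients. All points $x_j$, $y_j$ and $u_j$ of step 1 lie in $c-\mathcal K$. So do the points of step 2, because
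\[
v-\frac\lam2\rho=\Big(1-\frac{\lam}{2\Lambda}\Big)v+\frac{\lam}{2\Lambda}\,c-\frac\lam2\nabla\Gamma
\]
and $\lam\le\Lambda$. Adding the cuts stored by the current call to level $k-1$ proves the claim by induction.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:nested}.}
Suppose first that $(N,q,J)$ satisfies \eqref{eq:top}. Starting from $c=\hat x_0$, repeat
\[
(y,\Gamma)=\mathrm{PAIR}_J(c),\qquad c\leftarrow c^+:=c-\lam_J\nabla\Gamma
\]
exactly $\lfloor d^2/(\lam_J\eps)\rfloor+1$ times, and return the best $y$. If $\|c-x_*\|\le d$, then Proposition~\ref{prop:pair}(a), \eqref{eq:gap}, \eqref{eq:top} and $\Gamma(x_*)\le\phi_*$ give
\[
f(y)-\phi_*\le\frac{\|c-x_*\|^2-\|c^+-x_*\|^2}{2\lam_J}+\frac\eps2.
\]
So $\|c-x_*\|^2$ decreases by more than $\lam_J\eps$ per iteration until an $\eps$-solution appears. Hence the returned point is an $\eps$-solution.

By Proposition~\ref{prop:pair}(c), the queries and centers form a run of memory $2PN(1+3qPJ)\le qP^3N$, where we used $J\le\log A\le P/7$. Truncating this run at the moment when the best $y$ is computed, and making $y$ the last center, shows that $y$ is reached. By Proposition~\ref{prop:pair}(b) and the identity $q^JN=2\sqrt{L\lam_J}$, the number of oracle calls is at most
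\begin{equation}\label{eq:count}
\frac{2d^2}{\lam_J\eps}\cdot2PN(3qP)^J=8P(3P)^J\frac{A}{\sqrt{L\lam_J}}.
\end{equation}

It remains to choose the parameters. Let $Z:=\sqrt{\log A\,\log\log A}$ and
\[
q:=\lceil e^Z\rceil,\qquad \bar J:=\frac{\log A}{2\log q},\qquad N:=\Big\lfloor\frac{\bN}{qP^3}\Big\rfloor,\qquad
\lam_*:=\min\Big\{\frac{d^2}{\eps},\ \frac{N\eps}{25\cdot9^{\bar J}M^2}\Big\}.
\]
The numbers $q$, $P$ and $(3P)^{\bar J}$ are all $e^{\cO(Z)}$. If $C_0$ is large enough, then $\bN\ge E$ implies $N\ge2$ and $N\ge\bN/(2qP^3)$. Hence
\begin{equation}\label{eq:final}
\frac{A}{\sqrt{L\lam_*}}=\max\Big\{\sqrt A,\ 5\cdot3^{\bar J}\sqrt{AB/N}\Big\}\le e^{\cO(Z)}\,\Psi(\bN).
\end{equation}

If $N^2/(4L)\le\lam_*$, let $J$ be the largest integer with $\lam_J\le\lam_*$. Then $q^{2J}\le A$, so $J\le\bar J$ and \eqref{eq:top} holds. Since $\lam_J>\lam_*/q^2$, relations \eqref{eq:count} and \eqref{eq:final} bound the number of oracle calls by $e^{\cO(Z)}\Psi(\bN)$.

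Otherwise $N>2\sqrt{L\lam_*}$, and we use U-AC with cycle length $\min\{N,\lceil\sqrt A\rceil\}$. By \eqref{eq:uac2} and \eqref{eq:final}, it needs $\cO(A/N+\sqrt A+B)\le e^{\cO(Z)}\Psi(\bN)$ calls. Enlarging $C_0$ if necessary completes the proof. \qed

\section{Concluding remarks}\label{sec:concl}

We have shown that a limit of $\bN$ cuts adds the term $\sqrt{AB/\bN}$ to the oracle complexity of hybrid convex optimization. In particular, when $\sqrt A\le B\le A$, a method like U-PB that clears its bundle after each cycle can be optimal only if its cap $\bN$ is $\Omega(\eps L/M^2)$. Accelerated methods avoid this cost by carrying one aggregate of many cuts, and no choice of stepsizes or selection of individual cuts can replace that aggregate.

Three questions remain open. First, Theorem~\ref{thm:nested} assumes $h=0$ and known parameters, and it loses the factor $E$. We do not know whether $\cO(\Psi(\bN))$ is attainable, or attainable by a parameter-free composite method. Second, for $\bN<E$, and in particular for $\bN=1$, we have no matching upper bound, and the true complexity may exceed $\Psi(\bN)$. Third, the proof of Theorem~\ref{thm:lower} uses the nonnegativity of the multipliers in \eqref{eq:xalpha}. This holds automatically for bundle subproblems, but it excludes methods that combine stored subgradients with arbitrary signs, such as quasi-Newton methods.

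\appendix

\section{A technical result}\label{sec:app}

The following is the standard one-step estimate for the method of similar triangles (see, e.g., \cite{GN}). It is used in Lemmas~\ref{lem:pass} and~\ref{lem:loop}.

\begin{lemma}\label{lem:step}
Let $\omega$ be proper, closed and convex, let $F$ be finite on $\dom\omega$, let $\ell\le F$ be affine, and set $\Phi:=F+\omega$. Let $\psi$ be closed, $\sigma$-strongly convex with $\sigma>0$, and finite on $\dom\omega$, and let $x$ be its minimizer. Given $y\in\dom\omega$, $\Theta\ge0$ and $\alpha>0$, define
\[
\Theta^+:=\Theta+\alpha,\qquad \psi^+:=\psi+\alpha(\ell+\omega),\qquad x^+:=\argmin\psi^+,\qquad y^+:=\frac{\Theta y+\alpha x^+}{\Theta^+}.
\]
Then
\[
\Theta^+\Phi(y^+)-\min\psi^+\ \le\ \Theta\Phi(y)-\min\psi+\Theta^+(F-\ell)(y^+)-\frac\sigma2\|x^+-x\|^2.
\]
\end{lemma}

\begin{proof}
Strong convexity gives
\[
\min\psi^+\ge\min\psi+\frac\sigma2\|x^+-x\|^2+\alpha(\ell+\omega)(x^+).
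\]
Since $\ell\le F$ and $\ell+\omega$ is convex,
\[
\Theta\Phi(y)+\alpha(\ell+\omega)(x^+)\ge\Theta^+(\ell+\omega)(y^+)=\Theta^+\Phi(y^+)-\Theta^+(F-\ell)(y^+).
\]
Adding the two inequalities proves the lemma.
\end{proof}

\end{document}
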